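# Tuning ABC with a Surrogate Loss Can Square the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Izbicki, Lee and Pospisil proposed tuning Approximate Bayesian Computation (ABC) with a surrogate loss that averages the error over all accepted simulations. We ask how accurate the selected posterior can be at the observed data. We consider a scalar periodic parameter, $d\ge2$ summary statistics with a density bounded above and below, and a geometric grid of tuning parameters. The posterior is $\beta$-Hölder in the statistics ($\beta\le1$) and $\alpha$-Sobolev in the parameter ($\alpha>1/2$). Put $\nu=1+d/(2\beta)$ and $\mu=1/(2\alpha)$. The best grid point reaches integrated squared error $\delta$ with $O(\delta^{-(\nu+\mu)})$ simulations. Up to logarithmic factors, we show three things. (i) At a fixed tolerance, the grid point chosen by the surrogate loss can need $\delta^{-(\nu^2+\mu)}$ simulations. (ii) For binned ABC with a Fourier kernel this exponent is exact, and we find the exact rate at every validation tolerance, together with the best nonnegative weighting of the loss. For nearest neighbors, our exponents agree to leading order in $d$. (iii) Comparing surrogate losses across tolerances restores the exponent $\nu+\mu$ without new simulations or knowledge of the smoothness.

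## 1 Introduction

When a model can be simulated but its likelihood cannot be evaluated, ABC estimates the posterior $f(\theta|x_o)$ by smoothing the parameters of the $k$ simulations closest to the observed data $x_o$. The result depends on $k$ and on the smoothing bandwidth, and the true posterior is not available to guide either choice.

Izbicki, Lee and Pospisil (2019; henceforth ILP) regard ABC as conditional density estimation (CDE). They choose both parameters by minimizing a *surrogate loss*, which estimates the integrated squared error averaged over an $\epsilon$-neighborhood of $x_o$. In a normal example they find that this works well even when every simulation is accepted. They also suggest that a weighted surrogate loss might be more accurate. This leaves three questions:

1. how accurate the selected estimator is at $x_o$ when the tolerance is fixed,
2. how much can be gained by shrinking the tolerance or by weighting, and
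3. whether the same losses can be used in a better way.

**Existing Methodology.** Biau et al. (2015) give rates for nearest-neighbor ABC with deterministic tuning. ILP's Corollary 1 bounds the excess loss of the selected estimator by a term of order $\epsilon^\beta$ plus a sampling error. That bound does not vanish for fixed $\epsilon$. It also requires an error that is Hölder in $x$, whereas nearest-neighbor estimates are discontinuous.

The surrogate loss is a localized form of the criterion of Fan and Yim (2004) and Hall et al. (2004). Local cross-validation goes back to Hall and Schucany (1989) and Vieu (1991). Yang (2008) studies selection at a point, and Zhang et al. (2023) prove that weighted cross-validation selects consistently for the weighted loss. It is known that global accuracy can be costly at a point (Cai et al., 2007), even by a power of the sample size (Arbel et al., 2013). Bertin et al. (2016) obtain adaptive minimax CDE at a fixed $x$ with the Goldenshluger–Lepski method. We are not aware of earlier rates at $x_o$ for the estimator that the surrogate loss actually selects.

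In this paper we derive such rates. The exponent of the simulation cost turns out to be *quadratic* in $d$, although the candidates are ordinary ABC estimators and one of them has the usual linear exponent. For $d=10$, $\beta=1$ and $\alpha=2$, the exponent rises from $6.25$ to at least $36.25$.

Section 2 states the lower and upper bounds. Section 3 gives a simple example with a quadratic exponent, and Section 4 gives a remedy. All proofs are in the Appendix.

## 2 Methods

### 2.1 Estimating the Posterior Density via Local Averaging

Let $\theta\in[0,1)$, viewed as a circle, and let $\|\cdot\|$ be the $L^2(d\theta)$ norm. Let $|\cdot|$ be the Euclidean or the maximum norm on $\mathbb R^d$, with $d\ge2$. The statistics lie in its unit ball $\mathcal X$, and $x_o=0$. One may think of $\mathcal X$ as the acceptance region of an initial ABC step.

We observe a training sample $(\theta_i,X_i)_{i\le N}$ and a validation sample $(\theta'_l,X'_l)_{l\le N}$, all i.i.d. Write $F(x)=f(\cdot|x)$, with Fourier coefficients $F_j(x)$, $j\in\mathbb Z$. The loss of interest is $L_{x_o}(\hat f)=\|\hat f(\cdot|0)-F(0)\|^2$.

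**Assumption 1.** Fix $0<\beta\le1$, $\alpha>1/2$ and $\Lambda\ge1$. The density of $X$ relative to the uniform law on $\mathcal X$ lies in $[1/\Lambda,\Lambda]$, and for all $x,y\in\mathcal X$,
$$\|F(x)-F(y)\|\le\Lambda|x-y|^\beta,\qquad \sum_j|j|^{2\alpha}|F_j(x)|^2\le\Lambda^2 .$$

Call this class of joint laws $\mathcal P$, and set
$$\nu=1+\frac d{2\beta}\ge2,\qquad \mu=\frac1{2\alpha}<1,\qquad \delta_*=N^{-1/(\nu+\mu)} .$$
Bertin et al. (2016) show that $\delta_*$ is the minimax rate over the analogous Hölder balls.

Fix a sequence $\lambda=N^{o(1)}$ with $\lambda\ge\log^2N$; the main case is $\lambda=\log^2N$. We write $a\lesssim b$ for $a\le Cb$, and $a\preceq b$ for $a\le\lambda^Cb$, when $N$ is large. "With high probability" (w.h.p.) means with probability tending to one, uniformly over the laws under consideration.

**Averaging Estimators.** Let $K_I(\theta)=\sum_j\kappa(j/I)e^{2\pi\mathrm ij\theta}$, a kernel of bandwidth $1/I$. We use either the *Fourier kernel*, $\kappa=\mathbb I_{[-1,1]}$, or, when $\alpha\le2$, the wrapped *Gaussian kernel*, $\kappa(t)=e^{-t^2}$. An *averaging estimator* has the form
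$$\hat f(\theta|x)=\sum_{i=1}^Na_i(x)K_I(\theta-\theta_i),\qquad a_i(x)\ge0,\quad\sum_ia_i(x)=1,\quad\lambda^4\le I\le N .$$
The $a_i$ may depend on $X_1,\dots,X_N$ and on an independent pilot sample. This allows any distance function, any subset of the statistics, and forests grown on the pilot sample.

**The Grid.** Let $\mathcal R=\{3^{-s}:s=0,1,\dots;\ N3^{-sd}\ge\lambda\}$. The grid $\mathcal G$ has one estimator for each $b\in\mathcal R$ and each power of two $I\in[\lambda^4,N]$. It comes in two versions.

- *Nearest neighbors:* $a_i(x)$ is uniform on the $\lceil Nb^d\rceil$ training points nearest to $x$. This is ILP's NN-KCDE.
- *Binned* (maximum norm only): $\mathcal X$ is partitioned into cubes of side $2b$, and $a_i(x)$ is uniform on the training points in the cube containing $x$. At $x_o$ this is rejection ABC with tolerance $b$.

For large $N$, the grid has at most $\lambda$ members. One of them satisfies $L_{x_o}\lesssim\delta_*$ w.h.p. (Appendix A.1).

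### 2.2 Method Selection: Limits of the Surrogate Loss

**Definition of a Weighted Surrogate Loss.** Let $w_l\ge0$ be functions of $X'_1,\dots,X'_N$ that sum to one. Their *effective sample size* is $B=1/\sum_lw_l^2$. Given a set $\mathcal F$ of candidates, $\hat f^*$ denotes any minimizer over $\mathcal F$ of
$$\hat L_w(\hat f)=\sum_lw_l\left\{\|\hat f(\cdot|X'_l)\|^2-2\hat f(\theta'_l|X'_l)\right\}.$$

For a validation tolerance $\epsilon\in\mathcal R$, put $q=\epsilon^d$, which is the acceptance rate up to constants. Two weightings will matter, and we label them by $\tau$:

- *equal weights* ($\tau=1$): $w_l\propto\mathbb I(|X'_l|\le\epsilon)$;
- *root weights* ($\tau=1/2$): $w_l\propto\sum_{r\in\mathcal R,\,r\le\epsilon}r^{-d/2}\,\mathbb I(|X'_l|\le r)$.

Equal weights give ILP's estimated surrogate loss. They use one tolerance for training and validation, which here corresponds to $\epsilon=1$. Root weights behave like $|x-x_o|^{-d/2}$.

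With $\gamma=1+\tau(\nu-1)$, define
$$\delta_\tau=\left(\frac{q^{\tau\nu}}N\right)^{1/(\nu\gamma+\mu)},\qquad\bar\delta_\tau=(q^\tau\delta_*)^{1/\gamma}.$$
For fixed $q$, we have $\delta_1\asymp N^{-1/(\nu^2+\mu)}$.

**Properties of the Selected Estimator.** Our main result is a lower bound.

**Theorem 1.** *Take either grid and either kernel.*

*(i) Use equal weights, and let $\mathcal F\supseteq\mathcal G$ be any set of at most $\lambda$ averaging estimators. There is $P\in\mathcal P$ under which, w.h.p.,*
$$L_{x_o}(\hat f^*)\succeq\delta_*+\delta_1 .$$

*(ii) Let $\mathcal F=\mathcal G$ and $q\in(0,1]$. Use any weights such that $B\ge Nq$ w.h.p. when $X$ is uniform. There is $P\in\mathcal P$ under which, w.h.p.,*
$$L_{x_o}(\hat f^*)\succeq\delta_*+\delta_{1/2}.$$

*(iii) Let $\mathcal F=\mathcal G$ and use any weights. If $\theta$ and $X$ are independent and uniform, then $L_{x_o}(\hat f^*)\succeq1/B$ with probability bounded away from zero.*

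*For the Fourier kernel, a single $P$ serves in (i) and (ii) for all $N$, $q$, $\mathcal F$ and weights. For the Gaussian kernel, $P$ may depend on $N$ and $q$.*

The square arises as follows. Variation of the posterior in $x$ forces small neighborhoods everywhere. Resolving $J$ frequencies in $\theta$ then costs about $(J/N)^{1/\nu}$ at every $x$. A feature of squared size $\delta$ at frequency $J=\delta^{-\mu}$ can be confined to a ball of volume $\delta^{\nu-1}$ around $x_o$, so resolving it lowers the average loss by only $\delta^\nu$. The surrogate loss ignores the feature until $\delta^\nu\ge(J/N)^{1/\nu}$, that is, until $N\ge\delta^{-(\nu^2+\mu)}$.

The next theorem gives upper bounds. In particular, ILP's procedure is consistent at a fixed tolerance, which does not follow from their bound.

**Theorem 2.** *Let $\mathcal F=\mathcal G$, and use equal or root weights with $\epsilon\in\mathcal R$. Under Assumption 1, w.h.p.:*

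*(i) for either grid and either kernel, $L_{x_o}(\hat f^*)\preceq\delta_*+1/(Nq)+\bar\delta_\tau$;*

*(ii) for the binned grid with the Fourier kernel, $L_{x_o}(\hat f^*)\preceq\delta_*+1/(Nq)+\delta_\tau$.*

### 2.3 Choice of Tolerance and Weights

Say that a rule has *worst-case loss* $\Delta$ if two conditions hold. First, $L_{x_o}\preceq\Delta$ w.h.p. over $\mathcal P$. Second, $L_{x_o}\succeq\Delta$ with probability bounded away from zero along some sequence of laws in $\mathcal P$.

**Corollary 1.** *For the binned grid with the Fourier kernel, equal and root weights have worst-case loss $\delta_*+1/(Nq)+\delta_\tau$. Among nonnegative weights with $Nq\preceq B\preceq Nq$ w.h.p., root weights are optimal up to powers of $\lambda$.*

At a fixed tolerance, the bounds take the form $N^{-1/E}$, so that loss $\delta$ costs about $\delta^{-E}$ simulations. The values of $E$ are as follows.

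| Selection rule | Lower bound on $E$ (exact for binned, Fourier) | Upper bound on $E$ (either grid and kernel) | $d=10$, $\beta=1$, $\alpha=2$ |
|---|---|---|---|
| Equal weights | $\nu^2+\mu$ | $\nu^2+\nu\mu$ | 36.25 to 37.5 |
| Root weights | $\nu(\nu+1)/2+\mu$ | $(\nu+\mu)(\nu+1)/2$ | 21.25 to 21.875 |
| Best grid member | $\nu+\mu$ | $\nu+\mu$ | 6.25 |

The upper bound for root weights lies below the lower bound for equal weights, by $(\nu-1)(\nu-\mu)/2$. Weighting therefore gives a polynomial gain for NN-KCDE too, in line with ILP's suggestion. However, no nonnegative weighting with $B\succeq N$ removes the quadratic term.

The next corollary identifies the tolerances that do remove it.

**Corollary 2.** *Let $\mathcal F=\mathcal G$, with either grid and either kernel. Use equal or root weights with $Nq\asymp N^a$, $0<a\le1$. The worst-case loss is $\delta_*$ if and only if*
$$\frac1{\nu+\mu}\le a\le\frac{1+\mu}{\nu+\mu}.$$

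## 3 An Example with Known Posterior

The posteriors behind Theorem 1 are rough at many scales. A quadratic exponent also appears in a much simpler model.

**Example 1.** Let $X$ be uniform on $\mathcal X$ and, for a small $c>0$, let
$$f(\theta|x)=1+c\sum_{h=1}^d\cos(2\pi h\theta-x_h)+c\sum_{j>d}j^{-2}e^{-j\|x\|_2^2}\cos(2\pi j\theta).$$
Up to finitely many terms, the last sum is the real part of a dilogarithm. Hence $f$ is real analytic except at the single point $(\theta,x)=(0,x_o)$.

Use the nearest-neighbor grid, the Fourier kernel, and equal weights with $\epsilon=1/3$. Then, w.h.p.,
$$L_{x_o}(\hat f^*)\succeq N^{-24/(d^2+10d+32)},\qquad\text{whereas}\qquad\min_{\hat f\in\mathcal G}L_{x_o}(\hat f)\lesssim N^{-12/(3d+16)} .$$

## 4 The Surrogate Loss and Beyond

The window in Corollary 2 is narrow and depends on the unknown smoothness. One can avoid choosing a tolerance by asking for a candidate that is not clearly beaten at any tolerance.

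Let $\hat L_r$ be the surrogate loss with equal weights at tolerance $r$, and let $B_r$ be the number of validation points it uses. Let $\hat f^\dagger$ minimize over $\mathcal G$ the score
$$S(\hat f)=\max_{r\in\mathcal R,\ B_r>0}\left\{\hat L_r(\hat f)-\min_{g\in\mathcal G}\hat L_r(g)-\frac{2\lambda^2}{B_r}\right\}.$$
This applies the minimax regret principle of Agarwal and Zhang (2022) to nested neighborhoods, with penalties in the spirit of Lepski's method.

**Theorem 3.** *Under Assumption 1, for either grid and either kernel, $L_{x_o}(\hat f^\dagger)\lesssim\delta_*$ w.h.p.*

Adaptive estimation at this rate is due to Bertin et al. (2016). Theorem 3 shows that ILP's candidates and losses already suffice for it. The quadratic exponent comes from minimizing just one of those losses.

## 5 Conclusions

Under Assumption 1, tuning ABC by a surrogate loss at a fixed tolerance can raise the exponent of the simulation cost from $\nu+\mu$ to $\nu^2+\mu$. Nonnegative weights that preserve the effective sample size can roughly halve the exponent, and no more. Comparing tolerances restores $\nu+\mu$.

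These are worst-case statements at a given $x_o$, and they do not contradict ILP's experiments. The lower bounds do not cover signed weights, kernels on the real line, or versions of FlexCode (Izbicki and Lee, 2017) that tune a separate regression for each coefficient. For nearest neighbors and for the Gaussian kernel, we have not determined where in $[\nu^2+\mu,\ \nu^2+\nu\mu]$ the exact exponent lies.

## References

Agarwal, A. and Zhang, T. (2022). Minimax regret optimization for robust machine learning under distribution shift. *COLT*.

Arbel, J., Gayraud, G. and Rousseau, J. (2013). Bayesian optimal adaptive estimation using a sieve prior. *Scand. J. Statist.* 40.

Bertin, K., Lacour, C. and Rivoirard, V. (2016). Adaptive pointwise estimation of conditional density function. *Ann. Inst. H. Poincaré Probab. Statist.* 52. arXiv:1312.7402.

Biau, G., Cérou, F. and Guyader, A. (2015). New insights into approximate Bayesian computation. *Ann. Inst. H. Poincaré Probab. Statist.* 51. arXiv:1207.6461.

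Cai, T. T., Low, M. G. and Zhao, L. H. (2007). Trade-offs between global and local risks in nonparametric function estimation. *Bernoulli* 13.

Fan, J. and Yim, T. H. (2004). A crossvalidation method for estimating conditional densities. *Biometrika* 91.

Hall, P., Racine, J. and Li, Q. (2004). Cross-validation and the estimation of conditional probability densities. *J. Amer. Statist. Assoc.* 99.

Hall, P. and Schucany, W. R. (1989). A local cross-validation algorithm. *Statist. Probab. Lett.* 8.

Izbicki, R. and Lee, A. B. (2017). Converting high-dimensional regression to high-dimensional conditional density estimation. *Electron. J. Statist.* 11.

Izbicki, R., Lee, A. B. and Pospisil, T. (2019). ABC-CDE: Toward approximate Bayesian computation with complex high-dimensional data and limited simulations. *J. Comput. Graph. Statist.* 28. arXiv:1805.05480.

Vieu, P. (1991). Nonparametric regression: optimal local bandwidth choice. *J. Roy. Statist. Soc. B* 53.

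Yang, Y. (2008). Localized model selection for regression. *Econometric Theory* 24.

Zhang, J., Ding, J. and Yang, Y. (2023). Targeted cross-validation. *Bernoulli* 29. arXiv:2109.06949.

## Appendix A: Proofs

### A.1 Results on the loss and its estimate

Since $\alpha>1/2$, Assumption 1 and the Cauchy–Schwarz inequality give $f(\theta|x)\le C$. Both kernels satisfy $0\le\kappa\le1$ and $1-\kappa(t)\le|t|^\alpha$. Hence convolution with $K_I$ is a contraction, and $\|F(x)-K_I*F(x)\|^2\lesssim I^{-2\alpha}$. Also $\|K_I\|^2\asymp\|K_I\|_\infty\asymp I$.

**Lemma 1.** *The following hold w.h.p.*

*(a) Every ball of radius $t\le2$ centered in $\mathcal X$ contains $O(Nt^d+\log N)$ points of each sample. It contains at least $cNt^d$ of them if $Nt^d\ge\lambda$.*

*(b) Every shell $\{t\le|y|\le t+u\}$, $t,u\ge0$, contains $O(N(t+u)^{d-1}u+\log N)$ training points.*

*Proof.* By convexity, such a ball has probability of order $t^d$. The shell has probability $O((t+u)^{d-1}u)$. Apply Chernoff's inequality and a union bound to centers and radii on a mesh of width $1/N$. Every other ball or shell is then handled by inclusion. ∎

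Unless stated otherwise, we condition on all $X_i$, all $X'_l$ and any pilot sample, and we assume the event of Lemma 1. For an averaging estimator, put
$$k(x)=\frac1{\sum_ia_i(x)^2},\quad\bar F(x)=\sum_ia_i(x)F(X_i),\quad L(x)=\|\hat f(\cdot|x)-F(x)\|^2,\quad m(x)=\mathbb E\,L(x).$$
For the grid member $(b,I)$, Lemma 1 gives $k(x)\asymp Nb^d$, and all points used lie within $Cb$ of $x$.

**Lemma 2.** *Every averaging estimator satisfies*
$$m(x)\asymp\|K_I*\bar F(x)-F(x)\|^2+I/k(x),\qquad\mathbb E|L(x)-m(x)|\lesssim m(x)/\sqrt I.\tag{1}$$
*Every grid member also satisfies*
$$m(x)\lesssim b^{2\beta}+I/(Nb^d)+\|F(x)-K_I*F(x)\|^2,\tag{2}$$
$$m(x)\lesssim m(0)+|x|^{2\beta},\qquad m(0)\lesssim m(x)+|x|^{2\beta}.\tag{3}$$

*Proof.* The functions $Y_i=K_I(\cdot-\theta_i)-K_I*F(X_i)$ are independent and centered. Surely, $\|Y_i\|^2=\|K_I\|^2+O(\sqrt I)$. For every $g$,
$$\mathbb E\langle g,Y_i\rangle^2\le\mathbb E\big[(K_I*g)(\theta_i)^2\big]\lesssim\|g\|^2 .$$
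With $g=K_I*\bar F(x)-F(x)$,
$$L(x)=\|g\|^2+2\sum_ia_i\langle g,Y_i\rangle+\sum_ia_i^2\|Y_i\|^2+\sum_{i\ne j}a_ia_j\langle Y_i,Y_j\rangle .$$
Taking expectations gives the first part of (1). The three sums have standard deviations $O(\|g\|/\sqrt k)$, $O(\sqrt I/k)$ and $O(\sqrt I/k)$. Each is $O(m(x)/\sqrt I)$, which gives the second part. Inequality (2) follows because $\|\bar F(x)-F(x)\|\lesssim b^\beta$.

Since $I\ge\log^2N$, (3) will follow from (1) once we show
$$\|\bar F(x)-\bar F(0)\|\lesssim|x|^\beta+\log N/(Nb^d).$$
If $|x|\ge b$, all points involved lie within $C|x|$ of the origin, and the bound is immediate. If $|x|<b$, the left side vanishes for the binned grid.

For nearest neighbors, let $t\le Cb$ be the neighborhood radius at $0$. The radius at $x$ differs from $t$ by at most $|x|$. The two neighbor sets therefore differ only within the shell $t-2|x|\le|y|\le t+2|x|$, which holds $O(Nb^{d-1}|x|+\log N)$ points. Pair the points that leave the set with those that enter it. Each pair contributes $O(b^\beta/(Nb^d))$, and $b^{\beta-1}|x|\le|x|^\beta$. ∎

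For a weight vector $w$, define
$$R=\sum_lw_lL(X'_l),\qquad M=\sum_lw_lm(X'_l),\qquad V=\sum_lw_l^2m(X'_l).$$
Let $A$ be the value of $\hat L_w$ at the true $f$.

**Lemma 3.** *Fix at most $\lambda$ averaging estimators and $O(\log N)$ weight vectors. W.h.p., for all of them, $L(0)/m(0)$ and $R/M$ lie in $[1/2,2]$, and*
$$|\hat L_w(\hat f)-A-R|\le\lambda\sqrt V .$$

*Proof.* With $g_l=\hat f(\cdot|X'_l)-F(X'_l)$,
$$\hat L_w(\hat f)-A-R=-2\sum_lw_l\big\{g_l(\theta'_l)-\langle g_l,F(X'_l)\rangle\big\}.$$
Given the training sample, the summands are independent and centered. The second moment of the sum is therefore $O(V)$. By Chebyshev's inequality, and by Markov's inequality with (1), each assertion fails with probability $O(\lambda^{-2})$. There are $O(\lambda\log N)=o(\lambda^2)$ assertions. ∎

We work on this event from now on. In particular, it suffices to bound $m(0)$. In comparisons, plain symbols refer to the selected estimator and tildes to a rival $\tilde f\in\mathcal G$. Since $\hat L_w(\hat f^*)\le\hat L_w(\tilde f)$,
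$$R\le\tilde R+\lambda\big(\sqrt V+\sqrt{\tilde V}\big),\qquad M\le4\tilde M+2\lambda\big(\sqrt V+\sqrt{\tilde V}\big).\tag{4}$$
For equal weights $V=M/B$, so (4) gives
$$M\lesssim\tilde M+\lambda^2/B.\tag{5}$$

**Scales.** For $\delta\in[\delta_*,1]$, put
$$r=\delta^{1/(2\beta)},\qquad J=\delta^{-\mu},\qquad n=Nr^d=N\delta^{\nu-1},\qquad\rho=(J/N)^{1/\nu}.$$
At $\delta=\delta_*$ we have $\rho=\delta_*$ and $n\rho^{1+\mu}=1$. As a function of $\delta$, $n\rho^{1+\mu}$ is a power with exponent $\nu-1-\mu(1+\mu)/\nu\ge0$. Hence
$$\rho\le\delta_*\le\delta,\qquad1/n\le\rho^{1+\mu},\qquad n\delta\ge n\rho\ge\delta_*^{-\mu}.\tag{6}$$
Note that $\delta_*^{-\mu}$ exceeds every fixed power of $\lambda$.

Let $q_*=\delta_*^{\nu-1}$. Both $\delta_\tau$ and $\bar\delta_\tau$ increase with $q$, and both equal $\delta_*$ at $q=q_*$. For $q>q_*$, put $\omega=(r^d/q)^\tau$. The definitions give
$$\omega\delta=\rho\ \text{ if }\delta=\delta_\tau,\qquad\omega\delta=\delta_*\ \text{ if }\delta=\bar\delta_\tau.\tag{7}$$
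In both cases $\omega\le1$.

The radii and cutoffs of the rivals below lie within the range of the grid, and rounding them to the grid changes only constants. In particular, let $f^\circ$ be the member with $(b,I)\asymp(\delta_*^{1/(2\beta)},\delta_*^{-\mu})$. By (2), it has $m(x)\lesssim\delta_*$ for all $x$.

### A.2 Results on lower bounds

For $s\ge0$ and $1\le h\le d$, let
$$c_s=c(s+1)^{-\alpha-2},\qquad p_{s,h}=2(ds+h)-1,\qquad j_s=2\lceil2^{s\beta/\alpha}\rceil .$$
The $p_{s,h}$ are distinct and odd, and the $j_s$ are even. Let $\psi(x)=(1-|x|)_+$. For $U\in(0,1]$ and $r_0\in[1/N,1]$, take $X$ uniform and
$$f_{U,r_0}(\theta|x)=1+\sum_{s,h}c_s\min(2^{-s\beta},U)\cos(2\pi p_{s,h}\theta-2^sx_h)+\sum_{s:\,2^{-s}\le r_0}c_s2^{-s\beta}\psi(2^sx)\cos(2\pi j_s\theta).$$
We call the terms of the first sum *waves* and those of the second *bumps*.

A term with index $s$ has supremum, Hölder constant and Sobolev norm $O(c_s(s+1)^\alpha)$. These bounds are summable. So for small $c$, all these laws belong to $\mathcal P$.

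**Lemma 4.** *Under $f_{U,r_0}$, every averaging estimator satisfies, for all $x$,*
$$m(x)\succeq\min\{U^2,(k(x)/N)^{2\beta/d}\}+I/k(x)\ge\min\{U^2,(I/N)^{1/\nu}\},\tag{8}$$
$$m(0)\succeq\min\{r_0^{2\beta},I^{-2\alpha}\}.\tag{9}$$
*The constants do not depend on $U$ or $r_0$.*

*Proof.* The second inequality in (8) holds because $\{(k/N)^{2\beta/d}\}^{\nu-1}\cdot I/k=I/N$. If $k\le\lambda$, then $I/k\ge1$ and the first inequality follows from (1).

Otherwise, let $t=c'(k/N)^{1/d}$ with $c'$ small. At most $k/4$ training points lie within $t$ of $x$. By Cauchy–Schwarz, their total weight is at most $1/2$.

For each remaining point there is a pair $(s,h)$ with $2^s|X_{ih}-x_h|\in(1,2]$ and $2^s\le2\sqrt d/t$. Only $O(\log N)$ pairs obey the last condition. So one of them satisfies
$$\sum_ia_i\big\{1-\cos\big(2^s(X_{ih}-x_h)\big)\big\}\gtrsim1/\log N .$$
Put $p=p_{s,h}$ and $u=c_s\min(2^{-s\beta},U)$. Then $F_p(y)=\frac u2e^{-\mathrm i2^sy_h}$. Dividing by the phase of $F_p(x)$ and taking real parts gives
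$$|F_p(x)-\kappa(p/I)\bar F_p(x)|\ge\frac u2\Big\{1-\kappa(p/I)\sum_ia_i\cos\big(2^s(X_{ih}-x_h)\big)\Big\}\gtrsim\frac u{\log N}.$$
Since $u\succeq\min(t^\beta,U)$, (8) follows from (1).

For (9), take the smallest $s$ with $2^{-s}\le r_0$ and $j_s\ge2I$. Then $s\lesssim\log N$ and $2^{-s\beta}\gtrsim\min(r_0^\beta,I^{-\alpha})$. We have $0\le F_{j_s}(y)\le F_{j_s}(0)$ for all $y$, and $\kappa(j_s/I)\le1/2$. So the bias in this coefficient at $x=0$ is at least $F_{j_s}(0)/2\ge c_s2^{-s\beta}/4$. ∎

**Proof of Theorem 1(i) and (ii).** Under $f_{1,1}$, Lemma 4 shows that every candidate has
$$m(0)\succeq(I/N)^{1/\nu}+I^{-1/\mu}\ge\delta_* .$$
This settles the case $q\le q_*$.

Let $q>q_*$ and $\delta=\delta_\tau$, with $\tau=1$ in (i) and $\tau=1/2$ in (ii). For the Fourier kernel, use $f_{1,1}$ again. For the Gaussian kernel, use $U^2=\lambda^D\rho$ and $r_0=r$, where the constant $D$ is chosen below.

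*Step 1: a rival that ignores the small bumps.* Take $\tilde b^{2\beta}\asymp\rho$ and $4J\le\tilde I\le8J$. The first two terms of (2) are then $O(\rho)$. The third term has three parts.

- The waves contribute $O(\rho)$. For the Fourier kernel, their tail is exponentially small in $J$. For the Gaussian kernel, they contribute $O(J^{-2\alpha}U^2)=O(\delta\lambda^D\rho)=o(\rho)$.
- Bumps with $2^{-s}>r$ occur only in the Fourier case. They have $j_s\le4J$, so they contribute nothing.
- The remaining bumps vanish outside $|x|\le r$, and their sum has squared norm $O(\delta)$.

Thus $\tilde m(x)\lesssim\rho+\delta\,\mathbb I(|x|\le r)$.

The ball $|x|\le r$ holds $O(n)$ validation points. In (i), their total weight is $O(n/(Nq))$. In (ii), it is $O(\sqrt{n/B})$ by Cauchy–Schwarz. In both cases it is $O(\omega)$, so (7) gives $\tilde M\lesssim\rho$.

*Step 2: the selected estimator has $M\lesssim\rho$.* We may assume $m(0)\le\delta$, since otherwise there is nothing to prove. In (i), the claim follows from (5) and (6), because $1/B\asymp\omega/n=\rho/(n\delta)$.

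In (ii), we first check that $\sup_xm(x)\le N^{o(1)}\delta$. Under $f_{1,1}$, (2) and Lemma 4 give $\sup_xm(x)\preceq m(0)$. In the Gaussian case, $\|F(x)-1\|^2\lesssim\lambda^D\delta$ for all $x$ and $I/(Nb^d)\lesssim m(0)$, so (1) gives the bound. Since $1/B\le1/(Nq)=\omega^2/n$,
$$V+\tilde V\le N^{o(1)}\frac{\delta\omega^2}n=N^{o(1)}\frac{\rho^2}{n\delta}.$$
The claim now follows from (4) and (6). For large $N$, its constant does not depend on $D$.

*Step 3: the selected bandwidth is too wide.* Averaging (8) over the validation points gives
$$\min\{U^2,(I/N)^{1/\nu}\}\le\lambda^C\rho,$$
with $C$ independent of $D$. Choose $D>C$. For either kernel $U^2>\lambda^C\rho$, so $(I/N)^{1/\nu}\le\lambda^C\rho$. This says $I\preceq J$, and (9) gives $m(0)\succeq\delta$. ∎

**Proof of Theorem 1(iii).** Here all biases vanish, so $m(x)\asymp I/(Nb^d)$ for all $x$. If $B>N/\lambda^5$, then $m(0)\gtrsim1/N\succeq1/B$.

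Otherwise, take the rival with $\tilde b=1$ and $v:=\tilde I/N\in[c_0/(2B),c_0/B]$, where $c_0\le1$ is a small constant. The function $g=\tilde f-1$ does not depend on $x$, and
$$\hat L_w(\tilde f)-A=\|g\|^2-2\xi,\qquad\xi=\sum_lw_lg(\theta'_l).$$
We have $\mathbb E\xi=0$ and $\mathbb E\xi^2\asymp v/B$. Expanding fourth moments, first over the validation sample and then over the training sample,
$$\mathbb E\xi^4\le\frac4{B^2}\,\mathbb E\!\int g^4\lesssim\frac{v^2+v^3}{B^2}\lesssim(\mathbb E\xi^2)^2 .$$
Hölder's inequality gives $\mathbb E\xi_+=\frac12\mathbb E|\xi|\gtrsim\sqrt{v/B}$. By the Paley–Zygmund inequality, $\xi\ge c_1\sqrt{v/B}$ with probability at least $c_1$, where $c_1>0$ does not depend on $c_0$.

Also $\|g\|^2\lesssim v$ w.h.p. So for small $c_0$, there is $c_2>0$ such that $\hat L_w(\tilde f)-A\le-c_2/B$ with probability at least $c_1-o(1)$. On the other hand, Lemma 3 gives
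$$\hat L_w(\hat f^*)-A\ge-C\lambda\sqrt{m(0)/B}.$$
Together these give $m(0)\gtrsim1/(\lambda^2B)$. ∎

### A.3 Results on upper bounds

Let $r\in\mathcal R$ with $r\le\epsilon$, and put $n=Nr^d$ and $\omega=(r^d/q)^\tau$. Equal and root weights satisfy
$$\sum_{|X'_l|\le r}w_l\asymp\omega,\qquad\sum_{|X'_l|\le r}w_l^2\preceq\frac{\omega^2}n,\qquad\max_{|X'_l|>r}w_l\lesssim\frac\omega n.\tag{10}$$
For equal weights this is immediate from Lemma 1. For root weights, a point with $|X'_l|\le\epsilon$ has $w_l\asymp t^{-d/2}/(N\epsilon^{d/2})$, where $t$ is the smallest element of $\mathcal R$ with $t\ge|X'_l|$. Summing over $t$ with Lemma 1 gives (10). Taking $r=\epsilon$ shows that $Nq\preceq B\lesssim Nq$.

**Proof of Theorem 2.** Let $C_0$ be a large constant.

*Small tolerances.* If $q\le q_*$, then $\epsilon^{2\beta}\le\delta_*$. We may assume $m(0)\ge C_0\delta_*$. By (3), $m(x)\asymp m(0)$ on $|x|\le\epsilon$. Comparing with $f^\circ$ in (4) gives
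$$m(0)\lesssim\delta_*+\lambda\sqrt{m(0)/B}.$$
Hence $m(0)\preceq\delta_*+1/(Nq)$.

*Large tolerances.* Let $q>q_*$. Put $\delta=\bar\delta_\tau$ in (i) and $\delta=\delta_\tau$ in (ii). Round $r$ down to $\mathcal R$ and $J$ to a power of two. Then $r\le\epsilon$, because $\omega\le1$.

We may assume $m(0)\ge C_0\delta$, so that $m(x)\asymp m(0)$ on $|x|\le r$. For any rival with $\sup_x\tilde m(x)\lesssim\delta$, (10) gives
$$M\gtrsim\omega\,m(0),\qquad V\preceq\frac\omega nM,\qquad\tilde V\preceq\frac\omega n(\tilde M+\omega\delta).\tag{11}$$
By (6) and (7), $\omega/n\lesssim\delta_*^{1+\mu}$ and $\omega\delta\lesssim\delta_*$. Comparing with $f^\circ$ in (4) therefore gives
$$M\lesssim\delta_*.\tag{12}$$
Thus $m(0)\lesssim\delta_*/\omega$, which proves (i) by (7).

For (ii) we must cancel the error that the selected estimator shares with a rival. By (1) and (12), $I/(Nb^d)\lesssim\delta_*$. If $b<r$ and $I\ge J$, then (2) gives $m(0)\lesssim\delta$, and we are done.

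In the two remaining cases, we use the norm $\|g\|_w^2=\sum_lw_l\|g(X'_l)\|^2$. We exhibit an orthogonal projection $\Pi$ and a rival with $\sup_x\tilde m(x)\lesssim\delta$ such that, w.h.p.,

- (a) $\hat f^*$ and $\tilde f$ lie in the range of $\Pi$;
- (b) $\|\tilde f-\Pi F\|_w^2\preceq\rho$;
- (c) $\|F(x)-\Pi F(x)\|^2\lesssim\delta$ at the validation points with $|x|\le r$.

*Case $I<J$.* Let $\Pi$ be convolution with the Fourier kernel $K_J$, and take the rival $(\rho^{1/(2\beta)},J)$. Then (a) and (c) are clear. The computation in Lemma 2 gives
$$\mathbb E\|\tilde f-\Pi F\|_w^2\lesssim\tilde b^{2\beta}+J/(N\tilde b^d)\lesssim\rho,$$
and Markov's inequality gives (b).

*Case $b\ge r$.* Let $\Pi$ take $w$-weighted averages over the cubes of side $2r$, and take the rival $(r,\rho^{-\mu})$. Property (a) holds because the partitions are nested. Property (c) holds by Hölder continuity.

For (b), let $\bar F$ be the rival's local average, and write
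$$\tilde f-\Pi F=(\tilde f-K_{\tilde I}*\bar F)+(K_{\tilde I}*\bar F-\bar F)+(\bar F-\Pi F).$$
The first term has mean squared norm $O(\rho^{-\mu}/n)$, which is $O(\rho)$ by (6). The second has squared norm $O(\tilde I^{-2\alpha})=O(\rho)$. The central cube contributes $O(\omega\delta)=O(\rho)$ to the third.

On every other cube the weights are constant. There $\bar F$ and $\Pi F$ are plain averages of $F$ over the training points and the validation points, respectively. For this step, condition only on the cube containing each point and on the positions of the points in the central cube. This determines the weights and the counts, and the counts are of order $n$ w.h.p. The two averages have the same conditional mean, so their difference has mean squared norm $O(1/n)=O(\rho)$. Markov's inequality gives (b).

*Conclusion.* In both cases, (a) and the Pythagorean theorem give
$$R-\tilde R=\|\hat f^*-\Pi F\|_w^2-\|\tilde f-\Pi F\|_w^2.\tag{13}$$
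With (b) and (12), this shows $\tilde M\le2\tilde R\preceq\delta_*$. By (11),
$$V+\tilde V\preceq\frac{\omega\delta_*}n\lesssim\frac{\rho^2}{n\rho}.$$
By (6), the noise terms in (4) are therefore $o(\rho)$. Now (4), (13) and (b) give $\|\hat f^*-\Pi F\|_w^2\preceq\rho$.

Restrict this sum to $|X'_l|\le r$. Using (c), and Lemma 3 for the restricted and renormalized weights,
$$\omega\,m(0)\lesssim\sum_{|X'_l|\le r}w_lL(X'_l)\preceq\rho+\omega\delta\lesssim\omega\delta .$$
Thus $m(0)\preceq\delta$. ∎

**Proof of Corollaries 1 and 2.** Combine Theorems 1 and 2. In Theorem 1(ii), replace $q$ by $q\lambda^{-C}$; this changes $\delta_{1/2}$ only by a power of $\lambda$. This proves Corollary 1.

For Corollary 2, $1/(Nq)\lesssim\delta_*$ holds exactly when $a\ge1/(\nu+\mu)$. Since $Nq_*=\delta_*^{-1-\mu}$, each of $\delta_\tau$ and $\bar\delta_\tau$ is $O(\delta_*)$ exactly when $a\le(1+\mu)/(\nu+\mu)$. Outside this range, one of the lower bounds exceeds $\delta_*$ by a power of $N$. ∎

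**Proof of Theorem 3.** Put $t_r=\lambda^2/B_r$, and let the subscript $r$ refer to equal weights at tolerance $r$. Since $V_r\le2R_r/B_r$, Lemma 3 gives, for all candidates and all $r\in\mathcal R$,
$$\tfrac12R_r-t_r\le\hat L_r-A_r\le\tfrac32R_r+t_r .$$
Therefore
$$S(\hat f^\dagger)\le S(f^\circ)\le\tfrac32\max_rR_r(f^\circ)\lesssim\delta_* .$$
For every $r$, we also have $\hat L_r(\hat f^\dagger)-\hat L_r(f^\circ)\le S(\hat f^\dagger)+2t_r$. Hence $R_r(\hat f^\dagger)\lesssim\delta_*+t_r$.

Take $r\asymp\delta_*^{1/(2\beta)}$. Then $B_r\asymp\delta_*^{-1-\mu}$, so $t_r=o(\delta_*)$. Averaging the second inequality in (3) gives $m(0)\lesssim M_r+r^{2\beta}\lesssim\delta_*$. ∎

### A.4 Results on Example 1

The second derivatives of $j^{-2}e^{-j\|x\|_2^2}$ are $O(1/j)$, which is square summable. So $F$ has bounded first and second derivatives as an $L^2$-valued map. For a grid member, Taylor's formula gives
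$$\|\bar F(x)-F(x)\|\lesssim b^2+|Z(x)|,\qquad Z(x)=\sum_ia_i(x)(X_i-x).$$

Let $|x|\le1/3$. Given only the distances $|X_i-x|$, the offsets $X_i-x$ of length at most $2/3$ are independent and symmetric. So on the event that the neighborhood radius is at most $2/3$, $Z(x)$ has mean square $O(1/k)$. This event holds under Lemma 1 when $b\to0$.

Fix a member with $b\to0$. By Markov's inequality, $|Z(0)|^2$ and $\sum_lw_l|Z(X'_l)|^2$ are at most $\lambda/k\le I/k$ w.h.p. Thus
$$m(0)\lesssim b^4+I/(Nb^d)+I^{-3}.$$
Balancing the three terms gives the rate $N^{-12/(3d+16)}$.

Next, the average truncation error satisfies
$$\mathbb E\sum_{j>I}j^{-4}e^{-2j\|X\|_2^2}\lesssim I^{-3-d/2}.$$
Let $J=N^{8/(d^2+10d+32)}$, so that $J^{-3-d/2}=(J/N)^{4/(4+d)}=:\rho_1$. By the bounds above and Markov's inequality, the rival $(\rho_1^{1/4},J)$ has $\tilde M\preceq\rho_1$ w.h.p. Since $B\asymp N$, (5) gives $M\preceq\rho_1$ for the selected estimator.

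Finally, as in Lemma 4, at least half of the weight $a_i(x)$ lies at distance $\gtrsim(k/N)^{1/d}$ from $x$. Apply the same real-part bound to the frequencies $1,\dots,d$, using $1-\cos t\ge t^2/3$ for $|t|\le2$. For every $x$, this gives
$$m(x)\gtrsim(k/N)^{4/d}+I/k\ge(I/N)^{4/(4+d)} .$$
Hence the selected cutoff satisfies $I\preceq J$, and
$$L_{x_o}(\hat f^*)\gtrsim\sum_{j>I}j^{-4}\succeq J^{-3}=N^{-24/(d^2+10d+32)} .\qquad∎$$
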